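# Speed scaling with a cache: an approximation scheme without resource augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study preemptive speed scaling on one processor when each of $n$ jobs needs a fixed time for its memory operation, unless it is one of at most $N$ jobs kept in a cache. The goal is to meet all deadlines with minimum energy. For the power function $P(s)=s^\alpha$, the best previous guarantee for general jobs is $(2\alpha\frac{g}{g-1})^\alpha/2$, and it requires memory that is $g>1$ times faster than that of the optimal schedule. We give a $(1+\varepsilon)$-approximation algorithm with no resource augmentation. It works for every nonnegative convex power function with $P(0)=0$ and uses $\tilde O(n^5N^2/\varepsilon^2)$ arithmetic operations and evaluations of $P$. It is a fully polynomial-time approximation scheme for $P(s)=s^\alpha$ with fixed rational $\alpha>1$, and for discrete speeds. For agreeable jobs, we compute an optimal schedule with $\tilde O(n^3N)$ such operations for arbitrary memory operation times; equal times were required before. Finally, for every fixed rational $\alpha>1$, the problem is NP-hard even if all memory operation times are equal and all jobs but one have non-overlapping windows.

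**Keywords** Speed scaling · Energy efficiency · Scheduling · Memory operation time · Approximation scheme

## 1 Introduction

Energy limits both the battery life of a mobile device and the scale of a computing center. Dynamic voltage scaling lets a processor save energy by slowing down when its deadlines permit. Yao et al. (1995) formalized this trade-off. In their *ideal model*, each job has a release time, a deadline and a workload, and running at speed $s$ draws power $P(s)$, typically $s^\alpha$ with $\alpha>1$. They showed that a minimum-energy preemptive schedule can be found in polynomial time.

Many extensions have been studied; see Albers (2010) for a survey. Antoniadis et al. (2015) gave a fully polynomial-time approximation scheme (FPTAS) for a processor with a sleep state. For maximizing throughput under an energy budget, Angel et al. (2013) gave a polynomial time algorithm for *agreeable* jobs, whose release times and deadlines are ordered alike. Angel et al. (2014) gave a pseudo-polynomial one for general jobs.

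The ideal model ignores the time spent on memory access, which does not shrink as the processor speeds up (Seth et al. 2003). Wu et al. (2018) therefore gave each job a fixed memory operation time. They solved the resulting *non-cache model* in polynomial time, and they introduced the *with-cache model*, in which $N$ chosen jobs are spared this time. They proved that the with-cache model is NP-hard. For the *uniform* case, where all memory operation times are equal, they gave an $O(n^4)$ time algorithm for agreeable jobs. For general jobs, they obtained a $(2\alpha\frac{g}{g-1})^\alpha/2$-approximation with memory accelerated by a factor $g>1$. This ratio exceeds $8$ for $\alpha=2$ and $108$ for $\alpha=3$, however large $g$ is. They left approximation without resource augmentation open, and we know of no later progress.

In this paper, we answer that question and obtain three results, in the model of computation specified in Sect. 2.

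- **General jobs.** Our main result (Theorem 3) is a $(1+\varepsilon)$-approximation with no resource augmentation, for any nonnegative convex $P$ with $P(0)=0$.
- **Agreeable jobs.** We compute an optimal schedule for arbitrary memory operation times (Theorem 2). The running time is within polylogarithmic factors of the earlier $O(n^4)$ bound for the uniform case.
- **Hardness.** For $P(s)=s^\alpha$ with any fixed rational $\alpha>1$, the uniform case is NP-hard, even if deleting one job makes the instance agreeable (Theorem 1). Hence the $\varepsilon$ in our main result cannot be removed unless P = NP.

The main difficulty is that memory operations may fill almost all of an interval, so a tiny error in their total length can change the energy by a huge factor. We therefore round energy and keep all times exact. The recurrence that does so adapts the dynamic program of Lawler (1990) for minimizing the weighted number of late jobs; see also Baptiste (1999). Cost rounding goes back to Ibarra and Kim (1975), and we estimate the optimum by a bottleneck value as in Lorenz and Raz (2001).

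Section 2 defines the model. Section 3 states the property of the non-cache model that we need. Section 4 proves the hardness result and then treats agreeable jobs (Sect. 4.1) and general jobs (Sect. 4.2). Section 5 concludes.

## 2 Formulation

Job $j\in\{1,\dots,n\}$ has a release time $r_j$, a deadline $d_j>r_j$, a workload $w_j$ and a memory operation time $c_j$. These are nonnegative integers, and $\min_j r_j=0$. We call $[r_j,d_j]$ the *window* of $j$ and write $d_{\max}=\max_j d_j$.

A schedule *caches* at most $N$ jobs, where $1\le N\le n$, and *evicts* the others. Within its window, job $j$ must receive $w_j$ units of work and, if evicted, $c_j$ units of time for its memory operation. The processor does at most one of these things at a time. As in Wu et al. (2018), both are preemptive, no order between them is prescribed, and the speed is zero during memory operations. Caching another job never hurts, so we may equally require exactly $N$ cached jobs. The energy is $\int P(s(t))\,dt$, and OPT denotes its minimum.

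The function $P:[0,\infty)\to[0,\infty)$ is convex with $P(0)=0$. The energy per unit of work, $\psi(s)=P(s)/s$, is thus nondecreasing. We also allow a maximum speed $s_{\max}\le\infty$. This covers discrete speeds: take $s_{\max}$ to be the top speed, and $P$ to be the lower convex envelope of the origin and the given speed–power pairs, extended linearly. An intermediate speed is then realized by mixing two available ones.

Let $U=\max\{d_{\max},\sum_j w_j\}$ and
$$\mathcal F=\{x/y:\ x,y\in\{1,\dots,U\},\ x/y\le s_{\max}\}.$$
We assume $s_{\max}\ge 1/U$, since otherwise no positive workload can be completed. Running times count arithmetic operations, comparisons and evaluations of $P$ at rational speeds. The notation $\tilde O$ hides factors polylogarithmic in $n$, $U$ and $1/\varepsilon$.

The *length* $\ell_j$ of a job is its processing time, plus $c_j$ if it is evicted. A job of length zero is regarded as finishing at its release time, except in Sect. 4.1, where it keeps its place in the job order. For a job set $A$, let $\mu(A)$ be the measure of the union of its windows, and let $\ell(A)=\sum_{j\in A}\ell_j$. Other sums over sets are written in the same way. We use two known facts.

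**Fact 1** (Horn 1974) *Jobs with given lengths can be scheduled in their windows if and only if $\ell(A)\le\mu(A)$ for every job set $A$. In that case, the earliest deadline first (EDF) rule schedules them.*

**Fact 2** *For a condition that is monotone in the speed, the smallest or largest member of $\mathcal F$ satisfying it, if any, can be found with $O(\log U)$ tests and $\log^{O(1)}U$ further operations.*

Fact 2 is binary search over the rationals (Kwek and Mehlhorn 2003), with each query rounded to $\mathcal F$ by continued fractions.

## 3 Non-cache model

Fixing the set $S$ of evicted jobs gives an instance of the non-cache model. Let $\Pi_S$ be the set of vectors $p$ of processing times that satisfy the inequalities of Fact 1, with $p_j>0$ if $w_j>0$ and $p_j=0$ otherwise. Define
$$Q(p)=\sum_{j:\,w_j>0}w_j^2/p_j .$$
If $\Pi_S$ is nonempty, then $Q$ attains its minimum on it, because $\Pi_S$ is bounded and $Q$ tends to infinity as any of these $p_j$ tends to zero. We call a minimizer *balanced*.

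**Lemma 1** *Suppose that some feasible schedule evicts exactly $S$, and let $p\in\Pi_S$ be balanced. Then $s_j=w_j/p_j$ belongs to $\mathcal F$ whenever $w_j>0$. Running each such job at constant speed $s_j$ minimizes the energy among all schedules that evict $S$.*

The lemma is essentially the block structure of Yao et al. (1995) and Wu et al. (2018). Angel et al. (2014) also use the resulting form of the speeds. The Appendix gives a proof that covers zero workloads and a maximum speed.

## 4 With-cache model

We first show that equal memory operation times do not make the problem easy. As in the reduction of Wu et al. (2018), one long job collects the time left by many short jobs. Their reduction encodes the input numbers in the memory operation times. Ours encodes them in the workloads and windows.

**Theorem 1** *Let $P(s)=s^\alpha$ for a fixed rational $\alpha>1$, and let $s_{\max}=\infty$. Minimizing energy in the uniform with-cache model is NP-hard, even if the windows of all jobs but one have disjoint interiors.*

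*Proof* We reduce from the following NP-complete version of Partition (Garey and Johnson 1979, problem SP12). Given positive integers $u_1,\dots,u_{2q}$ with sum $2B$, decide whether some $q$ of them have sum $B$. We may assume $q\ge2$ and $u_i\le B$.

Let $H(x)=(1+x)^\alpha-1-\alpha x$, which is convex and nonnegative for $x\ge-1$. Fix rationals $0<\gamma\le\gamma'$, depending only on $\alpha$, such that $\gamma x^2\le H(x)\le\gamma'x^2$ for $|x|\le1$. Put $\phi(w,p)=pH(w/p-1)$. This function is convex in $p$, and
$$\frac{\partial\phi}{\partial p}=(\alpha-1)\bigl(1-(w/p)^\alpha\bigr).\tag{1}$$
Set
$$\Lambda=\lceil\gamma'/\gamma\rceil B^2,\qquad \bar T=B\Lambda+2q(\Lambda+B),\qquad \eta=\frac{\gamma}{8q\bar T}.$$

The function $L\mapsto\phi(L+u_i,L)=LH(u_i/L)$ is at least $\gamma$ at $L=u_i$ and at most $\gamma$ at $L=\Lambda$. Its derivative is $H(x)-xH'(x)$ with $x=u_i/L$, which is bounded by a constant on this range. In polynomial time, bisection thus finds a dyadic rational $L_i\in[u_i,\Lambda]$ with
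$$|\phi(L_i+u_i,L_i)-\gamma|\le\eta .\tag{2}$$

We construct $2q$ short jobs with consecutive windows starting at time $0$. Short job $i$ has a window of length $L_i+B$ and workload $L_i+u_i$. One long job has workload $w_0=B\Lambda+(q-2)B$ and window $[0,T]$, where
$$T=B\Lambda+\sum_i(L_i+B)\le\bar T .$$
All memory operation times equal $B$, and $N=q$. Scaling all times and workloads by a common power of two makes them integers and scales the energy by the same factor, so we work with the unscaled values.

We may assume that a schedule evicts exactly $q+1$ jobs and does no unnecessary work or memory operation. Let $W$ be the total workload, and let $T'=T-(q+1)B$ be the time outside memory operations. The energy equals $E_0+X$, where
$$E_0=\alpha W-(\alpha-1)T',\qquad X=\int H(s(t)-1)\,dt ,$$
and the integral is over this time, including idle time. By Jensen's inequality, a set of times of measure $p$ in which work $w$ is done contributes at least $\phi(w,p)$ to $X$.

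Suppose that a set $I$ of $q$ indices has $u(I)=B$. Evict $I$ and the long job. Process each $i\in I$ at constant speed for time $L_i$, which fills its window, and process all other jobs at speed $1$. Each cached job fits in its window because $u_i\le B$. The time left for the long job is $B\Lambda+\sum_{i\notin I}(B-u_i)=w_0+B$, exactly what it needs. By (2),
$$X\le q\gamma+\frac{\gamma}{8\bar T}.$$

Now suppose that no such set exists. Take any feasible schedule, and let $I$ be its set of evicted short jobs. Each $i\in I$ is processed for time $L_i-y_i$ with $y_i\ge0$. By (1) and (2), it contributes at least $\gamma-\eta$ to $X$. If $|I|=q+1$, then $X\ge q\gamma+3\gamma/(4\bar T)$.

Otherwise $|I|=q$. Put $R=T'-\sum_{i\in I}L_i$, so that $B\Lambda\le R\le\bar T$. The jobs outside $I$ have total workload $R+x$, where $x=B-u(I)$ is an integer with $1\le|x|\le B$. Hence
$$X\ge\sum_{i\in I}\phi(L_i+u_i,L_i-y_i)+\phi\Bigl(R+x,\,R+\sum_{i\in I}y_i\Bigr).$$
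The right side is convex in $y$. By (1), its partial derivative in $y_i$ at $y=0$ is
$$(\alpha-1)\bigl[(1+u_i/L_i)^\alpha-(1+x/R)^\alpha\bigr],$$
which is nonnegative because $x/R\le1/\Lambda\le u_i/L_i$. The minimum over $y\ge0$ is therefore at $y=0$, and
$$X\ge q(\gamma-\eta)+\frac{\gamma x^2}{R}\ge q\gamma+\frac{7\gamma}{8\bar T}.$$

Thus the Partition instance has a solution if and only if OPT is at most the rational number $E_0+q\gamma+\gamma/(2\bar T)$. □

### 4.1 With-cache model with agreeable jobs

In this section $r_1\le\dots\le r_n$ and $d_1\le\dots\le d_n$, and the $c_j$ are arbitrary. Like Wu et al. (2018), we divide the schedule into parts of constant speed. With unequal $c_j$, however, the number of evictions in a part no longer determines its speed. We find that speed by a search, as Angel et al. (2013) do for throughput maximization.

A *boundary* is one of the pairs $(0,0)$ and $(n,d_n)$, or a pair $(j,t)$ with $1\le j<n$ and $t\in\{d_j,r_{j+1}\}$. Two boundaries $\beta=(i,t)$ and $\beta'=(j,t')$ with $i<j$ and $t\le t'$ define a *piece*. Scheduling the piece means running jobs $i+1,\dots,j$ in this order, without preemption, inside $[t,t']$ and inside their own windows.

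**Lemma 2** *A feasible instance has an optimal schedule that consists of consecutive pieces, each processed at a single speed from $\mathcal F$.*

*Proof* Take an optimal set of evicted jobs and a balanced vector for it. Run the jobs in index order as early as possible, and let job $j$ occupy $[a_j,b_j]$. Then $b_j=\max_{i\le j}(r_i+\ell_i+\dots+\ell_j)$. This is at most $d_j$ by Fact 1, because the windows of jobs $i,\dots,j$ lie in $[r_i,d_j]$.

Place a boundary after job $j<n$ whenever $[b_j,a_{j+1}]$ contains $d_j$ or $r_{j+1}$. If no boundary is placed there, then $b_j<d_j$ and $a_{j+1}>r_{j+1}$.

Suppose that jobs $i<i'$ in one piece have positive workloads and different speeds. We can shift $b_j$ and $a_{j+1}$, for all $i\le j<i'$, by the same small amount in either direction. This transfers processing time between $i$ and $i'$ and changes no other length. Since the derivative of $w^2/p$ is $-(w/p)^2$, a transfer to the faster job decreases $Q$, a contradiction. Lemma 1 now gives the claim. □

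The next lemma tests whether a speed is sufficient for a piece. It is a variant of the $O(n\log n)$ algorithm of Lawler (1983) for minimizing the number of late agreeable jobs.

**Lemma 3** *Given a piece, a speed $s$ and an integer $h$, we can decide in $O(n\log n)$ time whether the piece can be scheduled at speed $s$ with at most $h$ cached jobs.*

*Proof* Scan the jobs of the piece in order. Let $D(k)$ be the earliest finishing time of the scanned jobs when exactly $k$ of them are evicted, or $\infty$ if this is impossible. Initially only $D(0)=t$ is finite. Adding job $j$ takes three steps:

1. Replace $D(k)$ by $\max\{D(k),r_j\}$.
2. Replace $D(k)$ by $w_j/s+\min\{D(k),\,D(k-1)+c_j\}$.
3. Replace every value above $\min\{d_j,t'\}$ by $\infty$.

We claim that the finite values form an initial segment whose successive differences are nonnegative and nondecreasing. Step 1 turns some of the smallest differences into zero and reduces at most one more. Step 2 inserts $c_j$ into the sorted list of differences. Step 3 deletes some of the largest differences, or shows that the test fails if $D(0)$ is too large. Each step preserves the claim.

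We store the first and last finite values, the number of zero differences, and a balanced search tree of the positive differences. Each job causes at most one insertion and one reduction, and each inserted difference is removed at most once. The scan thus takes $O(n\log n)$ time. The largest $k$ with finite $D(k)$ answers the question. □

**Theorem 2** *For agreeable jobs with arbitrary memory operation times, an optimal schedule can be computed, or infeasibility detected, with $\tilde O(n^3N)$ operations.*

*Proof* For each piece $(\beta,\beta')$ and each $h\in\{0,\dots,N\}$, find the smallest $s\in\mathcal F$ that passes the test of Lemma 3. Let $\mathrm{cost}(\beta,\beta',h)$ be $\psi(s)$ times the workload of the piece, or $\infty$ if no speed passes. Set $E((0,0),h)=0$ and compute
$$E(\beta',h)=\min\{E(\beta,h-h')+\mathrm{cost}(\beta,\beta',h'):\ (\beta,\beta')\text{ a piece},\ 0\le h'\le h\}.$$

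Every finite value is the energy of a feasible concatenation of pieces with at most $h$ cached jobs. Conversely, each piece in Lemma 2 uses at least its computed cost, since $\psi$ is nondecreasing. Hence $E((n,d_n),N)=\mathrm{OPT}$.

There are $O(n^2N)$ costs, and each takes $\tilde O(n)$ operations by Fact 2 and Lemma 3. The recurrence takes $O(n^2N^2)$ operations. The evicted jobs of the chosen pieces are recovered in $O(n^2)$ time by storing the values $D(k)$ explicitly. □

For fixed integer $\alpha$, and for discrete speeds with rational data, all numbers in this algorithm are rationals of polynomial size.

### 4.2 With-cache model: approximation scheme for general jobs

We first solve an auxiliary problem in which energy comes in integer units. Fix an integer $M\ge0$ and, for each job $j$, a function $\tau_j:\{0,\dots,M\}\to\mathbb Q_{\ge0}\cup\{\infty\}$. A *mode* of job $j$ is a pair $u=(x,e)\in\{0,1\}\times\{0,\dots,M\}$. Here $x=1$ means that the job is cached, and $e$ is the number of energy units it receives. Its length in this mode is
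$$\ell_j(u)=\tau_j(e)+(1-x)c_j .$$

**Subproblems.** Number the jobs so that $d_1\le\dots\le d_n$. Let $\mathcal T$ consist of the release times and $d_{\max}$. For $a<b$ in $\mathcal T$, let
$$J_k(a,b)=\{j\le k:\ a\le r_j<b\}.$$

A *$(k,a,b)$-schedule* chooses a mode of finite length for every job $j\in J_k(a,b)$ and schedules it within $[r_j,\min\{d_j,b\}]$. When $a\le r_k<b$, a *relaxed* $(k,a,b)$-schedule is defined in the same way, except that job $k$ may finish arbitrarily late. The *weight* of a schedule is the sum of its modes. Its *end* is the maximum of $a$ and all its finishing times. Vectors are compared coordinatewise.

**Iterative function.** Fix $\delta>0$ and let
$$\Gamma=\{0\}\cup\{\lfloor(1+\delta)^i\rfloor:\ i=0,1,2,\dots\}.$$
For every integer $f\ge0$, the set $\Gamma$ has a member in $[f,(1+\delta)f]$. For $f\ge1$, take the least $i$ with $(1+\delta)^i\ge f$.

Let $V=\{0,\dots,N\}\times\{0,\dots,M\}$. A split $v=v_1+v_2$ within $V$ is *admissible* if the second coordinate of $v_1$ or of $v_2$ lies in $\Gamma$. This restriction serves only to reduce the running time.

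For $v\in V$, we compute entries $C_k(a,b,v)$ for ordinary schedules and $Z_k(a,b,v)$ for relaxed ones. Set $C_0(a,b,v)=a$. If $r_k\notin[a,b)$, set $C_k(a,b,v)=C_{k-1}(a,b,v)$. Otherwise, let $Z_k(a,b,v)$ be the minimum of the terms
$$\max\{r_k,\ C_{k-1}(a,b,v-u)\}+\ell_k(u)\tag{3}$$
over all modes $u\le v$, and of the terms
$$C_{k-1}(t,b,v_2)+\max\{0,\ Z_k(a,t,v_1)-t\}\tag{4}$$
over all $t\in\mathcal T$ with $r_k<t<b$ and all admissible splits $v=v_1+v_2$. Then set
$$C_k(a,b,v)=\begin{cases}Z_k(a,b,v)&\text{if }Z_k(a,b,v)\le\min\{d_k,b\},\\ \infty&\text{otherwise.}\end{cases}\tag{5}$$
The entries are computed by increasing $k$ and then by increasing $b$. The next two lemmas are proved by induction in this order.

**Lemma 4** *If $C_k(a,b,v)$ is finite, then there is a $(k,a,b)$-schedule of weight at most $v$ whose end is at most this entry. The same holds for $Z_k(a,b,v)$ and relaxed schedules.*

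*Proof* The cases $k=0$ and $r_k\notin[a,b)$ are immediate. For a term (3), take the schedule given by $C_{k-1}(a,b,v-u)$, and run job $k$ in mode $u$ once it is released and that schedule has ended.

For a term (4), take the relaxed schedule given by $Z_k(a,t,v_1)$. After time $t$ it runs only job $k$, for at most $\max\{0,Z_k(a,t,v_1)-t\}$ time. Remove this portion and insert the schedule given by $C_{k-1}(t,b,v_2)$. Then run the removed portion from time $C_{k-1}(t,b,v_2)\ge t>r_k$. The sets $J_k(a,t)$ and $J_{k-1}(t,b)$ partition $J_k(a,b)$, so the result is a relaxed schedule with the required weight and end.

Finally, a relaxed schedule that ends by $\min\{d_k,b\}$ is an ordinary one, which justifies (5). □

For the converse, let $\rho(0)=1$ and $\rho(m)=(1+\delta)^{\log_2m}$ for $m\ge1$. The proof uses the standard device of charging a rounding error to the smaller side of each split.

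**Lemma 5** *Let $m=|J_k(a,b)|$ and $h\le N$. If a $(k,a,b)$-schedule has weight at most $(h,e)$ and end $z$, then*
$$C_k(a,b,(h,f))\le z\qquad\text{for every integer } f \text{ with }\lfloor\rho(m)e\rfloor\le f\le M .$$
*The same holds for relaxed schedules and $Z_k$.*

*Proof* Again we may assume $k\ge1$ and $a\le r_k<b$. An ordinary schedule is a relaxed one that ends by $\min\{d_k,b\}$, because $d_k$ is the largest deadline involved. By (5), it suffices to treat relaxed schedules.

Keep the modes, and reschedule by always running the released unfinished job of smallest index. The jobs other than $k$ follow EDF for the deadlines $\min\{d_j,b\}$, so they meet these deadlines by Fact 1. The new schedule never idles while a job is waiting, so its end is no later than before. We may thus assume that the given schedule has this form.

Let $z'$ be the end of its restriction to $J_{k-1}(a,b)$. If this set is nonempty, let $t$ be the latest release time in it such that all its jobs released before $t$ have finished by $t$. The earliest release time qualifies, so $t$ exists. The processor runs jobs of this set throughout $[t,z')$. Otherwise, at some moment in this interval none of them would be waiting, and the next release time in the set would be a later choice for $t$.

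*Case 1: $J_{k-1}(a,b)$ is empty or $t\le r_k$.* Job $k$ does not run before $\max\{r_k,z'\}$. If its mode is $u=(x,e_k)$, then $z\ge\max\{r_k,z'\}+\ell_k(u)$. The other jobs have weight at most $(h-x,e-e_k)$, and
$$f-e_k\ge\lfloor\rho(m)e-e_k\rfloor\ge\lfloor\rho(m-1)(e-e_k)\rfloor .$$
By induction, $C_{k-1}(a,b,(h,f)-u)\le z'$. Hence the term (3) for $u$ is at most $z$.

*Case 2: $t>r_k$.* Let $\xi\ge0$ be the unfinished length of job $k$ at time $t$. Job $k$ does not run in $[t,z')$, so $z\ge z'+\xi$. We split the schedule into two parts:

- the schedule before $t$, followed by the rest of job $k$ in $[t,t+\xi]$, which is a relaxed $(k,a,t)$-schedule with end at most $t+\xi$;
- the schedule of $J_{k-1}(t,b)$, which is a $(k-1,t,b)$-schedule with end $z'$.

Let part $i\in\{1,2\}$ have $m_i\ge1$ jobs and weight $(h_i,e_i)$. Choose $i$ with $m_i\le m/2$, and let $i'$ be the other index. There is $f_i\in\Gamma$ with
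$$\lfloor\rho(m_i)e_i\rfloor\le f_i\le(1+\delta)\rho(m_i)e_i\le\rho(m)e_i .$$
Put $f_{i'}=f-f_i$. Since $e_1+e_2\le e$,
$$f_{i'}\ge\lfloor\rho(m)e-f_i\rfloor\ge\lfloor\rho(m)e_{i'}\rfloor\ge\lfloor\rho(m_{i'})e_{i'}\rfloor .$$
Thus $v_1=(h-h_2,f_1)$ and $v_2=(h_2,f_2)$ form an admissible split of $(h,f)$. By induction, $Z_k(a,t,v_1)\le t+\xi$ and $C_{k-1}(t,b,v_2)\le z'$. The corresponding term (4) is at most $z'+\xi\le z$. □

There are $O(n^3N(M+1))$ entries. Each has $O(M+1)$ terms (3) and $O(nN\,|\Gamma\cap[0,M]|)$ terms (4). Filling the tables therefore takes
$$O\Bigl(n^3N(M+1)\bigl(M+1+nN\,|\Gamma\cap[0,M]|\bigr)\Bigr)\tag{6}$$
operations.

**The algorithm.** For $y\ge0$, let $\theta_j(y)=w_j/s$, where $s$ is the largest speed in $\mathcal F$ with $w_j\psi(s)\le y$. Set $\theta_j(y)=\infty$ if there is no such speed, and $\theta_j(y)=0$ if $w_j=0$. When $\theta_j(y)$ is finite, processing job $j$ in this time uses energy at most $y$. Fact 2 computes $\theta_j(y)$.

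We say that $y$ *passes* if the processing times $\theta_j(y)$ can be scheduled with at most $N$ cached jobs. This condition is monotone in $y$. To test it, fill the tables with $M=0$ and $\tau_j(0)=\theta_j(y)$. By Lemmas 4 and 5, $y$ passes if and only if $C_n(0,d_{\max},(N,0))$ is finite.

---

**Algorithm 1** Approximation scheme, for rational $\varepsilon\in(0,1]$

1. Find the smallest passing number $y^*$ in $Y=\{0\}\cup\{w_j\psi(s):\ 1\le j\le n,\ s\in\mathcal F\}$, by testing $0$ and applying Fact 2 once for each $j$.
2. If no member of $Y$ passes, report infeasibility. If $y^*=0$, return the schedule found by its test.
3. Set $M=\lceil16n/\varepsilon\rceil$ and $\delta=\varepsilon/(4\lceil\log_2 2n\rceil)$.
4. For each $G=2^iy^*$ with $i=0,\dots,\lceil\log_2n\rceil$, set $\Delta=\varepsilon G/(8n)$ and $\tau_j(e)=\theta_j(e\Delta)$, and fill the tables.
5. Among all pairs $(G,f)$ for which $C_n(0,d_{\max},(N,f))$ is finite, choose one that minimizes $f\Delta$. Return the schedule given by Lemma 4.

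---

**Theorem 3** *Let $P$ be nonnegative and convex with $P(0)=0$. For every instance of the with-cache model, Algorithm 1 either correctly reports infeasibility or returns a feasible schedule with energy at most $(1+\varepsilon)\mathrm{OPT}$. It needs no resource augmentation and uses $\tilde O(n^5N^2/\varepsilon^2)$ operations. Its bit complexity is polynomial in the input size and $1/\varepsilon$ if $P(s)=s^\alpha$ for a fixed rational $\alpha>1$, or if the speeds are discrete with rational data.*

*Proof* If some number passes, the instance is feasible. Conversely, suppose that it is feasible. By Lemma 1, some optimal schedule runs each job with positive workload at a constant speed from $\mathcal F$. Let $p_j$ and $E_j$ be the processing time and the energy of job $j$ in this schedule. Then
$$\theta_j(y)\le p_j\qquad\text{for all }y\ge E_j .\tag{7}$$
Hence $\max_jE_j$, which belongs to $Y$, passes. Also, the test for $y^*$ produces a schedule with energy at most $ny^*$. Therefore
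$$y^*\le\mathrm{OPT}\le ny^* .$$
This justifies Step 2. If $y^*>0$, it also shows that some $G$ in Step 4 satisfies $G/2\le\mathrm{OPT}\le G$.

Consider this $G$. Cache the same jobs as the optimal schedule, and give job $j$ exactly $e_j=\lceil E_j/\Delta\rceil$ units. For $e=\sum_je_j$ we have
$$e\Delta\le\mathrm{OPT}+n\Delta\le(1+\varepsilon/4)\mathrm{OPT}.$$
Moreover, $\rho(n)\le\exp(\varepsilon/4)\le1+\varepsilon/2$. Thus $f=\lfloor\rho(n)e\rfloor$ satisfies
$$f\Delta\le(1+\varepsilon/2)(1+\varepsilon/4)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}\le2G ,$$
and in particular $e\le f\le M$.

By (7), no job is longer in its chosen mode than in the optimal schedule. These modes therefore admit an $(n,0,d_{\max})$-schedule of weight at most $(N,e)$. By Lemma 5, $C_n(0,d_{\max},(N,f))$ is finite, so the pair chosen in Step 5 has $f\Delta\le(1+\varepsilon)\mathrm{OPT}$. The returned schedule meets all deadlines and caches at most $N$ jobs. A job that receives $e'$ units uses energy at most $e'\Delta$, so the total energy is at most $f\Delta$.

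Step 1 makes $O(n\log U)$ tests, each taking $\tilde O(n^4N^2)$ operations by (6). Step 4 fills $O(\log 2n)$ sets of tables with $M=O(n/\varepsilon)$ and $|\Gamma\cap[0,M]|=\tilde O(1/\varepsilon)$. By (6), each takes $\tilde O(n^5N^2/\varepsilon^2)$ operations. This dominates the $\tilde O(nM)$ operations needed for the values $\tau_j(e)$.

It remains to bound the bit complexity. Every finite table entry is an integer plus at most $n$ processing times $w_j/s$ with $s\in\mathcal F$, so it is a rational of polynomial size. Every energy value $y$ used by the algorithm is a rational multiple of a single value $\psi(s')$ with $s'\in\mathcal F$. Thus $P$ enters only through comparisons of $\psi(s)$ with $\lambda\psi(s')$, for rationals $\lambda$ of polynomial size. For discrete speeds these are rational comparisons. For $P(s)=s^\alpha$, they become rational after both sides are raised to the power given by the denominator of $\alpha$. □

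## 5 Conclusion

We have shown that the with-cache model admits an FPTAS for the usual power functions and for discrete speeds, with no acceleration of the memory. Agreeable jobs can be scheduled optimally for arbitrary memory operation times, while one additional job makes even the uniform case NP-hard. The running time of the scheme is a polynomial of high degree, and reducing it is a natural next step. Its factor $n^4$ for the number of subproblems and split points would be the first target.

## Appendix: Proof of Lemma 1

We use the tight-set argument for lexicographically optimal bases (Fujishige 1980). Shioura et al. (2017) develop this view of speed scaling.

*Proof* Call a job set $A$ *tight* if $\ell(A)=\mu(A)$ under $p$. Since $\mu$ is submodular, unions and intersections of tight sets are tight. Every job $j$ with $w_j>0$ lies in a tight set, since otherwise increasing $p_j$ would decrease $Q$. Let $A_j$ be the smallest tight set containing $j$.

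Every $i\in A_j$ with $w_i>0$ has $s_i\ge s_j$. Indeed, every tight set containing $j$ contains $i$, so we can move a small amount of time from $p_i$ to $p_j$ without leaving $\Pi_S$. This changes $Q$ at rate $s_i^2-s_j^2$, which cannot be negative.

For each speed $\sigma$ that occurs, let
$$X_\sigma=\{j:\ w_j>0,\ s_j\ge\sigma\},\qquad Y_\sigma=\bigcup_{j\in X_\sigma}A_j .$$
The set $Y_\sigma$ is tight, and its jobs with positive workload are exactly those of $X_\sigma$. Therefore
$$p(X_\sigma)=\mu(Y_\sigma)-c(Y_\sigma\cap S)\ \ge\ p'(X_\sigma)\qquad\text{for all }p'\in\Pi_S .\tag{8}$$
In particular, $p(X_\sigma)$ is an integer that is at most $U$. Taking differences shows that the jobs of speed exactly $\sigma$ have total processing time in $\{1,\dots,U\}$. Their total workload also lies in this set, so $\sigma$ is a ratio of two such integers.

Now let $p'\in\Pi_S$ be the processing times of any feasible schedule that evicts $S$. Applying (8) to the largest $\sigma$ shows that some job has average speed at least $\sigma$ in that schedule. Hence $\sigma\le s_{\max}$, and all $s_j$ belong to $\mathcal F$.

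In the rest of the proof, sums are over jobs with $w_j>0$. By Jensen's inequality, the schedule uses energy at least $\sum_jp'_jP(w_j/p'_j)$. Let $\pi_j$ be the right derivative of $P$ at $s_j$, and put $\lambda_j=\pi_js_j-P(s_j)$. By convexity,
$$p'_jP(w_j/p'_j)\ge\pi_jw_j-\lambda_jp'_j ,$$
with equality when $p'_j=p_j$.

Convexity and $P(0)=0$ also imply that $\lambda_j$ is a nonnegative, nondecreasing function of $s_j$. The vector $\lambda$ is thus a nonnegative combination of the indicator vectors of the sets $X_\sigma$. By (8), $\sum_j\lambda_jp'_j\le\sum_j\lambda_jp_j$. It follows that
$$\sum_jp'_jP(w_j/p'_j)\ge\sum_j(\pi_jw_j-\lambda_jp_j)=\sum_jp_jP(s_j).$$
The right side is the energy of the schedule defined by $p$. □
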